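# Size versus Depth in Semiring Circuits for Context-Free Parsing and Chain Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a shallow circuit must be to compute the provenance polynomial of a chain Datalog program on an acyclic input. This problem includes semiring parsing of words of length $n$, for which two constructions are classical: one has size $O(n^3)$ and near-linear depth, and the other has depth $O(\log^2 n)$ and size $O(n^6\log n)$.

We exhibit a fixed grammar for which every fan-in-two semiring circuit of depth $D$ has size at least
$$n^{-o(1)}\left(n^3+\frac{n^5}{D^3}+\frac{n^6}{D^9}\right).$$
This holds over every nontrivial semiring that is idempotent or positive. The exponent $6$ is therefore optimal at polylogarithmic depth.

We also construct circuits of depth $\tilde O(h)$ and size $O(n^3+n^5/h^3+n^6/h^6)$, for every $h\ge2$, every grammar in Chomsky normal form and every commutative semiring. The two bounds match up to a factor $n^{o(1)}$ for all $D\ge n^{1/3}$. In particular, the least depth at which cubic size is always possible is $n^{2/3\pm o(1)}$. Finally, on general acyclic inputs the exponent $6$ is needed even for a linear program.

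## 1 Introduction

The provenance polynomial of a Datalog fact records its derivations, and a circuit stores this polynomial compactly [8, 15]. The size of the circuit is the cost of storing and re-evaluating the provenance. Its depth is the time needed to evaluate it in parallel.

Fan, Koutris and Roy [10] determined the optimal depth for several classes of programs. They also showed that, over absorptive semirings, every program with the polynomial fringe property has polynomial-size circuits of depth $O(\log^2 m)$, where $m$ is the input size. Their shallow circuits can be much larger than their deep ones, while their lower bounds on circuit size are linear. This leaves open whether the increase is necessary.

A classical instance of this gap is context-free parsing, which is the evaluation of a chain program on a path-shaped input. The CYK algorithm gives circuits of size $O(n^3)$ and near-linear depth. Depth $O(\log^2 n)$ has been available since the 1980s, at size about $n^6$ [6, 23], and we know of no semiring construction at this depth with a smaller exponent. For cubic size, the best depth we know of is $O(n^{3/4}\log n)$, due to Galil and Park [11]. We ask:

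> *How large must a provenance circuit for a context-free grammar be if its depth is at most $D$?*

We determine the worst-case exponent at polylogarithmic depth and at every depth $D\ge n^{1/3}$.

***Our Contributions.*** The results are as follows; Table 1 summarizes those for parsing.

- We first give a new construction (Section 4). For every grammar in Chomsky normal form, every commutative semiring and every acyclic input with $n$ vertices, it has depth $O(h\log^3 n)$ and size $O(n^3+n^5/h^3+n^6/h^6)$. It attains size $O(n^3)$ at depth $O(n^{2/3}\log n)$.

- Second, we prove an unconditional lower bound for parsing with one fixed grammar (Section 5). It holds over all nontrivial idempotent or positive semirings, including the Boolean, tropical, Viterbi and counting semirings. Depth $n^{o(1)}$ forces size $n^{6-o(1)}$, and cubic size forces depth $n^{2/3-o(1)}$.

- Third, over the same semirings, we show that a linear chain program needs size $m^{6-o(1)}$ at depth $m^{o(1)}$ on some acyclic inputs with $m$ facts (Section 6). Thus the size exponent of the low-depth construction in [10] is optimal for linear chain programs.

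| Depth $D$ | Size upper bound | Size lower bound |
|---|---|---|
| $C\log^2 n\le D\le n^{o(1)}$ | $O(n^6\log n)$ [6, 23] | $n^{6-o(1)}$ |
| $n^{\Omega(1)}\le D\le n^{1/3}$ | $\tilde O(n^6/D^6)$ | $n^{-o(1)}(n^5/D^3+n^6/D^9)$ |
| $n^{1/3}\le D\le n^{2/3}$ | $\tilde O(n^5/D^3)$ | $n^{5-o(1)}/D^3$ |
| $D\ge n^{2/3}$ | $\tilde O(n^3)$ | $n^{3-o(1)}$ |

*Table 1. Worst-case circuit size for parsing over a nontrivial idempotent or positive semiring. Here $C$ is a large constant. The second row is not tight.*

The lower bounds concern circuits that use only the two semiring operations. They do not apply to algorithms that use negation or subtraction, such as Valiant's parser [25].

Section 2 fixes the terminology, and Section 3 collects the known facts that we use or compare against.

## 2 Preliminaries

The grammar is always fixed, and $\tilde O$ hides factors polylogarithmic in $n$. We write $[d]=\{1,\dots,d\}$.

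### 2.1 Chain Datalog

A *chain program* consists of rules
$$P(x,y)\text{ :- }Q_1(x,z_1)\wedge Q_2(z_1,z_2)\wedge\dots\wedge Q_j(z_{j-1},y)$$
with distinct variables. Reading this rule as the production $P\to Q_1\cdots Q_j$ identifies the program with a context-free grammar. Input predicates are terminals, derived predicates are nonterminals, and the target $T$ is the start symbol.

The program is *linear* if every body has at most one nonterminal. It is in *Chomsky normal form* (CNF) if all productions have the form $A\to BC$ or $A\to a$.

An input is an edge-labeled directed graph. We consider acyclic inputs. The *word lattice* $W_n$ is the input with vertices $0,\dots,n$ and a fact $a(i-1,i)$ for every terminal $a$ and every $i\in[n]$.

### 2.2 Semirings and Provenance Polynomials

All semirings are commutative and *nontrivial*, meaning that $\mathbf 0\ne\mathbf 1$. A semiring is *idempotent* if $x\oplus x=x$ for all $x$. It is *absorptive* if $\mathbf 1\oplus x=\mathbf 1$ for all $x$, which implies idempotence. It is *positive* if the test $x\neq\mathbf 0$ is a homomorphism to the Boolean semiring $\mathbb B$.

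Each input fact carries a variable. The *provenance polynomial* of a derived fact is the sum, over its proof trees, of the product of the variables at the leaves. On acyclic inputs this sum is finite for every program without productions $A\to B$. Over an absorptive semiring it depends only on the language of the program, so CNF loses no generality there.

The *parsing polynomial* is the provenance polynomial of $T(0,n)$ on $W_n$. If the language is $\mathcal L$ and the semiring is idempotent, it equals
$$\bigoplus_{a_1\cdots a_n\in\mathcal L}x_{1,a_1}\otimes\dots\otimes x_{n,a_n}.$$
It is the quantity that a semiring parser [13] computes from the weights $x_{i,a}$ of the symbols at each position.

### 2.3 Circuits

As in [10], a *circuit* has variables and the constants $\mathbf 0,\mathbf 1$ as inputs, and $\oplus$- and $\otimes$-gates of fan-in two. It *computes* a polynomial if the two agree under every assignment of semiring values.

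The *size* $|F|$ of a circuit $F$ is its number of gates. The *height* of a gate is the length of a longest path to it from an input, and the *depth* of $F$ is the height of the output. The two gates that feed a gate are its *children*. A circuit over $\mathbb B$ is called *monotone*.

## 3 Known Bounds and Tools

Number the vertices of an acyclic input in topological order. For a program in CNF, the provenance polynomial $X(A,i,j)$ of the fact $A(i,j)$ satisfies
$$X(A,i,j)=\bigoplus_{A\to a}x_{a(i,j)}\ \oplus\ \bigoplus_{A\to BC}\ \bigoplus_{i<z<j}X(B,i,z)\otimes X(C,z,j),\tag{1}$$
where absent facts contribute $\mathbf 0$. Evaluating (1) in order of increasing $j-i$ is the CYK algorithm. It has size $O(n^3)$ and depth $O(n\log n)$.

The constructions in [6, 23, 24] and [10, Theorem 6.2] use $O(\log n)$ stages. Each stage squares a matrix indexed by the $O(n^2)$ derived facts. This gives depth $O(\log^2 n)$ and size $O(n^6\log n)$.

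It suffices to prove lower bounds over $\mathbb B$. The positive case of the next statement is [10, Proposition 3.6].

**Proposition 3.1.** *A circuit that computes a provenance polynomial over an idempotent or positive semiring also computes it over $\mathbb B$.*

*Proof.* Give the variables values in $\{\mathbf 0,\mathbf 1\}$. In the idempotent case these two elements form a subsemiring isomorphic to $\mathbb B$. In the positive case, apply the homomorphism to $\mathbb B$ to the circuit and to the polynomial. ∎

A *sunflower* is a family of sets in which any two members have the same intersection, called the *core*. The *petals* are the members with the core removed.

**Theorem 3.2 (Erdős and Rado [9]).** *A family of more than $j!\,(p-1)^j$ sets of size $j$ contains a sunflower with $p$ members.*

## 4 Upper Bounds for Chain Datalog on Acyclic Inputs

**Theorem 4.1.** *Let $\Pi$ be a chain program in CNF and let $h\ge2$. Over any semiring, the provenance polynomials of $\Pi$ on an acyclic input with $n$ vertices can be computed by a circuit of size*
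$$O\!\left(n^3+n^5/h^3+n^6/h^6\right)$$
*and depth $O(h\log n\cdot\lceil\log_h n\rceil^2)$.*

We cut the CYK table into squares and precompute an operator that solves each square in one step, following the closure method used in [11]. The saving comes from spending depth about $h$ on the precomputation as well. By padding and rounding, we may assume that $n$ and $h$ are powers of two.

A *square* of side $b$ is a product $I\times J$ of two intervals of $b$ vertices, with $I$ entirely before $J$. Its *items* are the $O(b^2)$ triples $(A,i,j)$ with $i\in I$ and $j\in J$.

Suppose that all values $X$ with both endpoints in $I$, or both in $J$, are known. A term of (1) with $z\in I\cup J$ is then a known coefficient times the value of another item of the square. So the values of the items satisfy
$$X=Y\oplus N_{I,J}X,\tag{2}$$
where $Y$ collects the terminal terms and the terms with $z$ strictly between $I$ and $J$.

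The matrix $N=N_{I,J}$ has $O(b^3)$ nonzero entries. Each leads from an item to an item with larger $j-i$, so $N$ is nilpotent. Iterating (2) shows that its unique solution is $N^*Y$, where $N^*=\bigoplus_{t\ge0}N^t$ is the *closure* of the square. The matrix of a subsquare is a principal submatrix of $N$.

**Lemma 4.2.** *Given the entries of $N$ for a square whose side $b$ is a power of two, $N^*$ can be computed in size $O(b^5+b^6/h^2)$ and depth $O(h\log n\cdot\lceil\log_h b\rceil)$.*

*Proof.* For $b=1$ the closure is the identity. Otherwise put $h'=\min(h,b)$ and cut each of $I$ and $J$ into $h'$ equal intervals. Compute the closures of the $h'^2$ subsquares $I_u\times J_v$ recursively and in parallel.

The columns of $N^*$ are the solutions of (2) for the $O(b^2)$ unit vectors $Y$. We compute all columns in parallel. An entry of $N$ that joins two different subsquares leads to the one with larger $v-u$. We therefore process the subsquares in $2h'-1$ rounds, in order of increasing $v-u$. In each subsquare we add to $Y$ the contributions of the finished subsquares, and then multiply by the closure of the subsquare.

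Each round has depth $O(\log n)$. For one column, the contributions cost $O(b^3)$ gates, because each entry of $N$ is used at most once. The multiplications cost $O(h'^2(b/h')^4)$ gates, which is $O(b^3+b^4/h^2)$. All columns together thus cost $O(b^5+b^6/h^2)$.

There are $h'^2$ recursive calls of side $b/h'$, so the bound on the cost of a level decreases by a factor of at least $h'^3\ge8$ from one level to the next. There are $\lceil\log_h b\rceil$ levels. ∎

*Proof of Theorem 4.1.* If $n\le h$, use CYK. Otherwise cut the vertices into intervals $I_1,\dots,I_h$ of length $b=n/h$, and proceed in three steps.

1. Recursively and in parallel, compute all values with both endpoints in one interval.
2. Compute the closures of all squares $I_u\times I_v$ with $u<v$, in parallel. By Lemma 4.2 this takes $O(h^2b^5+b^6)=O(n^5/h^3+n^6/h^6)$ gates.
3. Process these squares in $h-1$ rounds, in order of increasing $v-u$. The vector $Y$ of a square depends only on input facts and earlier rounds. Compute $Y$, and then $N^*Y$.

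Step 3 has size $O(n^3+h^2b^4)$ and depth $O(h\log n)$. There are $h$ recursive calls on $n/h$ vertices, so the size bounds again decrease geometrically. Each of the at most $\lceil\log_h n\rceil$ levels adds depth $O(h\log n\cdot\lceil\log_h n\rceil)$. ∎

Taking $h=\Theta(n^{2/3})$ gives the following.

**Corollary 4.3.** *Under the assumptions of Theorem 4.1, size $O(n^3)$ is attained at depth $O(n^{2/3}\log n)$.*

The proof is unchanged if each product in (1) has an additional weight depending on $(i,z,j)$. The corollary therefore also covers the parenthesis recurrence of [11].

## 5 Lower Bounds for Context-Free Parsing

The hard language consists of balanced brackets with comments. Its alphabet is $\{0,1,\bar0,\bar1,\circ,\bullet\}$, where $\bar0$ closes $0$ and $\bar1$ closes $1$. The symbol $\circ$ starts a *comment*, which runs up to the next $\bullet$ or to the end of the word.

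Let $\mathcal L_0$ be the set of nonempty words that become balanced when all comments and all symbols $\bullet$ are erased. A pushdown automaton recognizes $\mathcal L_0$, so it is the language of a chain program $\Pi_0$ in CNF.

**Theorem 5.1.** *For every $\varepsilon>0$, the following holds for all sufficiently large $n$ and all $D\ge1$. Over any idempotent or positive semiring, every circuit of depth at most $D$ for the parsing polynomial of $\Pi_0$ on $W_n$ has size at least*
$$n^{-\varepsilon}\left(n^3+\frac{n^5}{D^3}+\frac{n^6}{D^9}\right).$$

Theorems 4.1 and 5.1 give the new entries of Table 1, since $n^6/D^6\le n^5/D^3$ for $D\ge n^{1/3}$.

We first reduce from finding a balanced path in a sparse graph. We then show that a small monotone circuit must assemble a typical such path from pieces. Each piece keeps almost all matching brackets together, and its endpoints come from a short list attached to its gate.

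The parse tree of our path has a long spine. A shallow circuit must often join two inner parts of this spine. Such a join cuts the spine in three places, and each cut has an opening and a closing endpoint. A single gate is unlikely to have all these endpoints on its list, so many gates are needed.

### 5.1 From Bracket Graphs to Words

A *bracket graph* $G$ is an acyclic directed multigraph with a source $s$ and a sink $t\ne s$. Each edge is either *neutral* or labeled with an opening bracket $\sigma$ or a closing bracket $\bar\sigma$, for a *letter* $\sigma$ in a set $\Gamma$.

Let $f_G$ be the monotone function, with one variable $x_e$ per edge, that is true when the selected edges contain an $s$–$t$ path with balanced label. The next encoding follows the idea of Greibach's hardest language [16].

**Lemma 5.2.** *There is a constant $c_0$ with the following property. If $G$ has $\mu\ge2$ edges and $n\ge c_0\mu\log\mu$, then $f_G$ is obtained from the Boolean parsing polynomial of $\Pi_0$ on $W_n$ by substituting variables and constants.*

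*Proof.* Give the vertices and letters in use distinct binary codes of a common length $O(\log\mu)$. For a vertex or letter $u$, let $\langle u\rangle$ be its code, and let $\langle\bar u\rangle$ be the word of closing brackets that matches it.

The *record* of an edge from $u$ to $v$ with label $\lambda$ is $\langle\bar u\rangle\langle\lambda\rangle\langle v\rangle$. The middle factor is empty for a neutral edge. Form the following template:

1. the word $\langle s\rangle$;
2. all records, sorted by the topological rank of their tails, each preceded by one *flag position*;
3. the word $\bullet\langle\bar t\rangle$, padded with symbols $\circ$ to total length $n$.

At a position other than a flag, set the variable of the intended symbol to true. At the flag of $e$, set the variable of $\circ$ to true and that of $\bullet$ to $x_e$. Set all remaining variables to false.

An available word now keeps the records of some selected edges and comments out all others. In a balanced word, a factor $\langle v\rangle\langle\bar u\rangle$ forces $u=v$, and deleting it preserves balance. Hence the word is in $\mathcal L_0$ exactly when the kept edges, in order, form an $s$–$t$ path with balanced label. By the sorting, the records of every $s$–$t$ path appear in the right order. ∎

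### 5.2 Approximating the Gates

Let $U$ consist of the letters and the vertices other than $s$ and $t$. Extend each *assignment* $y:U\to\mathbb F_2$ by $y(s)=0$ and $y(t)=1$. An edge from $u$ to $v$ with label $\sigma$ or $\bar\sigma$ is *satisfied* if
$$y(u)+y(v)+y(\sigma)=0.\tag{3}$$
For a neutral edge, omit the term $y(\sigma)$.

Let $x^y$ select the satisfied edges. Along a balanced $s$–$t$ path, the left sides of (3) sum to $y(s)+y(t)=1$. Hence $f_G(x^y)=0$ for every $y$.

Fix a constant $k\ge3$. A *term* is a consistent set of at most $k$ conditions of the form $y(u)=b$. We apply Razborov's approximation method [2, 21] to these terms.

**Lemma 5.3.** *Let $F$ be a monotone circuit for $f_G$ with $|F|\ge2$. Each gate $g$ has a family $\mathcal T_g$ of $O_k(\log^k|F|)$ terms such that:*

1. *For an input $x_e$, the terms are the satisfying assignments of the equation of $e$. For the constants false and true, $\mathcal T_g$ is $\emptyset$ and $\{\emptyset\}$, respectively.*
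2. *If $g=g_1\vee g_2$, every term of $\mathcal T_{g_1}\cup\mathcal T_{g_2}$ contains a term of $\mathcal T_g$.*
3. *If $g=g_1\wedge g_2$, every term of the form $\tau_1\cup\tau_2$ with $\tau_i\in\mathcal T_{g_i}$ contains a term of $\mathcal T_g$.*
4. *The family of the output gate is empty.*

*Proof.* Let $p=\lceil C\log|F|\rceil$ for a constant $C$ that is large in terms of $k$, and let $R=(k+1)!\,p^k$.

Define the families from the inputs upwards. At an inner gate, start with the at most $R^2$ terms described in item 2 or item 3. While more than $R$ terms remain, Theorem 3.2, applied to the most common term size, gives a sunflower with $p$ members. Replace these members by their core. This happens at most $R^2$ times per gate, and items 1–3 hold.

Choose $y$ uniformly at random. Say that a replacement *fails* if $y$ satisfies none of its petals. The petals are disjoint sets of conditions, so each element of $U$ occurs in at most two of them. Hence at least $p/(k+1)$ petals involve pairwise disjoint subsets of $U$. Each is satisfied with probability at least $2^{-k}$. For large $C$, the probability that some replacement fails is at most
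$$|F|\,R^2\,(1-2^{-k})^{p/(k+1)}<2^{-k}.$$

Suppose that no replacement fails. Whenever $y$ satisfies a core, it then satisfies a member of the replaced sunflower. By induction, if $y$ satisfies a term of $\mathcal T_g$, then $g(x^y)$ is true.

The output is false on every $x^y$. Its family is therefore satisfied with probability less than $2^{-k}$, and so contains no term. ∎

Let $K_g\subseteq U$ be the set of elements that occur in $\mathcal T_g$. The *bag* $\beta_g$ is the union of $K_g$ with the sets $K_{g'}$ of the children $g'$ of $g$.

### 5.3 The Hard Graph and Its Test Paths

Given $\varepsilon$, fix the constants
$$q=\lceil20/\varepsilon\rceil,\quad c=4(q+3),\quad k=6c+1,\quad r=k+2(ck+1),\quad \rho=2^{k+1}r,\quad Q=\rho+q.$$
From now on, hidden constants may depend on $\varepsilon$.

***The shape.*** For an integer $L\ge1$, consider the bracket pattern
$$\underbrace{A_0\,(B_1C_1\bar C_1\bar B_1)\,A_1\,(B_2C_2\bar C_2\bar B_2)\,A_2\cdots(B_LC_L\bar C_L\bar B_L)\,A_L}_{\text{left part}}\ \ \underbrace{\bar A_L\cdots\bar A_1\bar A_0}_{\text{right part}}.\tag{4}$$
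The parentheses are only for readability. Each *block* $A_i$, $B_i$, $C_i$ consists of $Q$ opening positions. The corresponding barred block consists of the $Q$ closing positions that match them. A *pair* is an opening position together with its match. Let $M_1$ and $M_2$ be the lengths of the left and right parts.

***The graph.*** Let $d$ be an integer, and put $w=d^q$ and $\Gamma=[d]^2$. The graph $G$ has *left layers* $0,\dots,M_1$ and *right layers* $0,\dots,M_2+L-1$. Each layer is a copy of $[d]^q$.

A vertex is joined to the $d$ vertices of the next layer that arise by dropping its first digit and appending a new one. Each such connection consists of one edge for every letter. Edges into left layer $i$ are opening or closing according to position $i$ of (4). All edges between right layers are closing.

There is one further vertex $v_*$ besides $s$ and $t$. Neutral edges lead from $s$ to all of left layer $0$, from all of left layer $M_1$ to $v_*$, from $v_*$ to every right vertex, and from every right vertex to $t$.

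Thus $G$ has $\mu=\Theta(Ld^{q+3})$ edges. We will always have $L\le40n^{2/3}$, and we take the largest $d$ for which $c_0\mu\log\mu\le n$. Then $d^{q+3}\le n$ and $d^{q+3}=\Omega(n/(L\log n))$. For large $n$ it follows that
$$n\le d^c\qquad\text{and}\qquad w\ge n^{1-3/q}/L.\tag{5}$$

***A coloring of the pairs.*** Our test paths will all have shape (4), with one neutral edge at each end and two in the middle. We may therefore identify their edges with positions.

For a set $X$ of edges of such a path, let $\partial X$ be the set of inner vertices incident with exactly one edge of $X$. We say that $X$ *separates* two edges if it contains exactly one of them.

**Lemma 5.4.** *For large $n$, the pairs can be colored with colors from $[d]$ so that the following holds. If $|\partial X|\le k$ and $X$ separates at least $r$ pairs, then more than $k$ colors occur an odd number of times among the separated pairs.*

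*Proof.* Color uniformly at random. Fix $X$, and expose the colors of all but $r$ of its separated pairs. If more than $r+k$ colors are odd at this point, the conclusion holds for $X$.

Otherwise expose the last $r$ colors one at a time. Each step changes the number of odd colors by one, and decreases it with conditional probability at most $(2r+k)/d$. To finish with at most $k$ odd colors, at least $(r-k)/2=ck+1$ steps must be decreasing. This has probability at most $2^r((2r+k)/d)^{ck+1}$.

A set $X$ is determined by $\partial X$ and by whether it contains the first edge. So there are $O(n^k)=O(d^{ck})$ sets to consider, and a union bound finishes the proof. ∎

Fix such a coloring. A *random test path* $P$ is generated by the following independent uniform choices:

- a walk through all left layers;
- an *offset* $\omega\in\{0,\dots,L-1\}$, and a walk through the right layers $\omega,\dots,\omega+M_2$;
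- a map $\iota:[d]\to[d]$.

Both edges of a pair of color $j$ receive the letter $(j,\iota(j))$. Neutral edges complete the two walks to a balanced $s$–$t$ path.

Each walk is a window of $q$ digits sliding along a random string. Given $\omega$, the vertices of one walk in layers at least $q$ apart are therefore independent, and each is uniform among $w$ possibilities.

For the rest of this section, let $F$ be a monotone circuit for $f_G$ with depth at most $D$ and $|F|\le n^6$. Apply Lemma 5.3. All bags have size at most some $\kappa=O(\log^k n)$, and they do not depend on $P$.

Let $U_P$ be the set of inner vertices and letters of $P$. Call $P$ *typical* if $|\beta_g\cap U_P|\le k$ for every gate $g$.

**Lemma 5.5.** *For large $n$, a random test path is typical with probability at least $1/2$.*

*Proof.* Condition on $\omega$. The path has at most one vertex per layer, and each layer reveals a fresh digit. It uses at most one letter $(j,\cdot)$ for each $j$, and the second coordinate of that letter is uniform.

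Hence any $k$ given elements of $U\setminus\{v_*\}$ all lie in $U_P$ with probability at most $d^{-k}$. The path is atypical with probability at most $|F|(\kappa/d)^k$. By (5), this is at most $\kappa^k/d=o(1)$. ∎

### 5.4 How a Circuit Assembles a Path

**Lemma 5.6.** *Let $P$ be typical. Each gate $g$ has a set $Z_g$ of edges of $P$ such that:*

1. *$|Z_g|\le1$ for input gates, and $Z_g$ contains all edges of $P$ for the output gate;*
2. *$Z_g\subseteq Z_{g_1}\cup Z_{g_2}$ if $g$ has children $g_1$ and $g_2$;*
3. *$\partial Z_g\subseteq K_g$;*
4. *$Z_g$ separates at most $\rho$ pairs.*

*Proof.* An assignment $y:U_P\to\mathbb F_2$ *activates* $g$ if it satisfies a term of $\mathcal T_g$ that involves only elements of $U_P$. It is *$e$-critical* if $e$ is the only edge of $P$ that it does not satisfy. Every edge $e$ of $P$ has a critical assignment: give value $1$ to the vertices after $e$, and $0$ to everything else.

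Evaluate $F$ on the input that selects exactly the edges of $P$. If $g$ is false, put $Z_g=\emptyset$. If $g$ is true, put
$$Z_g=\{e:\text{ some $e$-critical assignment does not activate }g\}.$$

*Item 1.* An input $x_e$ with $e$ on $P$ is activated by every assignment that satisfies $e$, so its set is contained in $\{e\}$. All other inputs have empty sets. The output is true on $P$ and is never activated.

*Item 2.* Let $y$ witness $e\in Z_g$. If $g=g_1\vee g_2$, some child is true on $P$, and by Lemma 5.3 neither child is activated by $y$. So $e$ belongs to the set of that child.

If $g=g_1\wedge g_2$, both children are true on $P$. Suppose that $y$ activates both, through terms $\tau_1$ and $\tau_2$. Then $\tau_1\cup\tau_2$ is consistent and involves only elements of $\beta_g\cap U_P$. Since $P$ is typical, it has size at most $k$. By Lemma 5.3, $y$ activates $g$, a contradiction. Hence $e$ belongs to the set of some child.

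*Items 3 and 4.* Let $\ell_e$ be the linear part of equation (3) for the edge $e$. Let $\mathcal X$ be the family of edge sets $X$ of $P$ for which $\sum_{e\in X}\ell_e$ involves only elements of $K_g$.

This sum involves exactly the vertices of $\partial X$ and the letters that occur an odd number of times among the pairs separated by $X$. Since $|K_g\cap U_P|\le k$, we have $|\mathcal X|\le2^{k+1}$. By Lemma 5.4, each member of $\mathcal X$ separates fewer than $r$ pairs.

We claim that if no member of $\mathcal X$ separates the distinct edges $e$ and $e'$, then neither does $Z_g$. Consider the linear system
$$\ell_e(\zeta)=\ell_{e'}(\zeta)=1,\qquad \ell_f(\zeta)=0\ \text{ for all other edges $f$ of $P$},$$
where $\zeta:U_P\to\mathbb F_2$ is required to vanish on $K_g$. The linear dependencies among its left sides are exactly the members of $\mathcal X$. Each contains both or neither of $e,e'$, so the system has a solution $\zeta$.

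Adding $\zeta$ exchanges $e$-critical and $e'$-critical assignments. It does not change the values on $K_g$, so it does not affect whether $g$ is activated. This proves the claim.

Applying the claim to consecutive edges gives item 3. Applying it to pairs shows that $Z_g$ separates at most $2^{k+1}r=\rho$ of them. ∎

### 5.5 Cutting the Spine

For $i\in[L]$, *junction* $i$ has three *corners*, namely the subpaths
$$A_{i-1}B_i,\qquad \bar B_iA_i,\qquad \bar A_i\bar A_{i-1}.$$
For $i\in[L-1]$, *link* $i$ has two *sides*. Its left side is $\bar B_iA_iB_{i+1}$, and its right side is $\bar A_{i+1}\bar A_i\bar A_{i-1}$. Each side contains a corner of junction $i$ and a corner of junction $i+1$.

A gate *hits* a subpath of $P$ if its bag contains an interior vertex of that subpath. It *cuts* a link if it hits both sides. If $P$ is typical, we say that $g$ *owns* a junction when $Z_g$ contains more than half of the edges of its corners. Input gates own no junction, and the output owns all of them.

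**Lemma 5.7.** *Let $P$ be typical and let $g$ be an inner gate.*

1. *If a child of $g$ owns exactly one of the junctions $i$ and $i+1$, then $g$ cuts link $i$.*
2. *If $g$ owns junction $i$ and neither child does, then $g$ hits every corner of junction $i$. In particular, if $1<i<L$, it cuts links $i-1$ and $i$.*

*Proof.* A corner and the matches of its edges make up $4Q$ of the $6Q$ edges of the junction. Let $Z$ be the set of any gate. If $Z$ contains a corner, it contains at least $4Q-\rho>3Q$ edges of the junction. If $Z$ is disjoint from a corner, it contains at most $2Q+\rho<3Q$. So a corner on which membership in $Z$ is constant decides ownership.

If $g$ does not hit a subpath, then by item 3 of Lemma 5.6, membership in $Z_g$ and in the set of each child is constant on it.

For item 1, a side of link $i$ that is not hit would decide the child's ownership of both junctions in the same way.

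For item 2, a corner that is not hit would lie in $Z_g$. By item 2 of Lemma 5.6, it would meet the set of some child, and hence lie in it. That child would own the junction. ∎

Let $\gamma\in\{1,4\}$. A *zone* is an interval of $4+2(\gamma-1)D$ consecutive junctions. A gate *divides* a zone if it cuts three links $a<p<b$ such that junctions $p$ and $p+1$ lie in the zone and
$$p-a\ge\gamma,\qquad b-p\ge\gamma,\qquad b-a\ge4.$$
The next lemma is the only place where the depth bound is used.

**Lemma 5.8.** *Let $P$ be typical. Among any $2D+1$ disjoint zones, at least one is divided by some gate.*

*Proof.* Suppose that the zones $Y_1<\dots<Y_{2D+1}$ are not divided. Put $\lambda_\delta=4+2(\gamma-1)\delta$. We prove the following by induction on $\delta\le D$:

> No gate of height at most $\delta$ owns $\lambda_\delta$ consecutive junctions of a zone $Y_i$ with $\delta<i\le 2D+1-\delta$.

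For $\delta=D$ this is a contradiction, because the output owns all of $Y_{D+1}$.

The statement holds for input gates. Let $g$ be an inner gate of height at most $\delta$. Suppose that it owns an interval $[u,v]\subseteq Y_i$ of $\lambda_\delta$ junctions, with $i$ in the stated range. By induction, neither child owns $\lambda_{\delta-1}$ consecutive junctions of $Y_{i-1}$, $Y_i$ or $Y_{i+1}$. We use Lemma 5.7 to find three links cut by $g$.

If no child owns $u$, then $g$ cuts link $u-1$. Otherwise, a child that owns $u$ fails to own some junction of $Y_{i-1}$. In both cases $g$ cuts a link $a\le u-1$. Symmetrically, it cuts a link $b\ge v$.

Put $u'=u+\gamma-1$ and $v'=v-\gamma+1$. The interval $[u',v']$ has $\lambda_{\delta-1}\ge4$ junctions. If no child owns $u'$, then $g$ cuts link $u'$. Otherwise, a child that owns $u'$ fails to own a later junction of $[u',v']$. In both cases $g$ cuts a link $p$ with $u'\le p<v'$.

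Now $p-a\ge\gamma$, $b-p\ge\gamma$ and $b-a\ge\lambda_\delta\ge4$. So $g$ divides $Y_i$, contrary to our assumption. ∎

### 5.6 Counting Gates

*Proof of Theorem 5.1.* We may assume that the given circuit has size at most $n^6$. For each choice of $L\le40n^{2/3}$, Proposition 3.1 and Lemma 5.2 turn it into a monotone circuit $F$ for $f_G$, with no greater size or depth. We use a different $L$ for each term of the bound.

***The term $n^3$.*** Take $L=1$. For a typical path, a gate of least height that owns the junction hits all three corners, by Lemma 5.7. The two left corners are separated by $C_1\bar C_1$, which has more than $q$ edges. So a fixed gate hits all three corners with probability at most $\kappa^3/w^3$. Lemma 5.5 gives
$$|F|\ge\frac{w^3}{2\kappa^3}.\tag{6}$$

***The other two terms.*** Let $\gamma\in\{1,4\}$, and take $L=4D(4+2(\gamma-1)D)$. Partition the junctions into $4D$ zones.

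For a typical path, Lemma 5.8 shows that at least $2D$ of these zones are divided. The left sides of the links are disjoint, so a gate cuts at most $k$ links and divides at most $k$ of the zones. By Lemma 5.5, the expected number of gates that divide a zone is at least $D/k$.

Now fix a gate $g$, and suppose that it divides a zone through links $a<p<b$. Its bag then contains the following vertices of $P$.

- There is one vertex on each of the three left sides. These sides are separated by blocks $C_i\bar C_i$, so the three layers are at least $q$ apart.
- There is one vertex on each of the right sides of $a$ and $b$. If $\gamma=4$, we also take one on the right side of $p$. The right sides of links whose indices differ by at least $4$ are separated by a whole block, so these layers are also at least $q$ apart.

This gives $j$ vertices, where $j=5$ for $\gamma=1$ and $j=6$ for $\gamma=4$. There are at most $\kappa^j$ candidate tuples in the bag.

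Fix one tuple with the stated spacing of layers. The layer of its first left vertex determines $a$. The corresponding right vertex can then lie inside the right side of link $a$ for at most $3Q$ of the $L$ offsets. Given the offset, all $j$ vertices lie on $P$ with probability at most $w^{-j}$. Summing over tuples and gates gives
$$\frac Dk\le|F|\cdot\kappa^j\cdot\frac{3Q}{L}\cdot w^{-j},\qquad\text{so}\qquad |F|\ge\frac{D\,L\,w^j}{3kQ\,\kappa^j}.\tag{7}$$

Substitute (5) into (6) and (7). Up to polylogarithmic factors, we obtain the following lower bounds on the size.

- With $L=1$, we get $n^{3-9/q}$ for every $D$.
- With $\gamma=1$ we have $L=16D$, and we get $n^{5-15/q}/D^3$ for $D\le n^{2/3}$.
- With $\gamma=4$ we have $L=4D(6D+4)\le40D^2$, and we get $n^{6-18/q}/D^9$ for $D\le n^{1/3}$.

In each case $L\le40n^{2/3}$, as required. Outside the stated ranges of $D$, the terms $n^5/D^3$ and $n^6/D^9$ are at most $n^3$. Since $18/q<\varepsilon$, the theorem follows for large $n$. ∎

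## 6 Lower Bounds for Linear Chain Datalog

The blocks $B_i$ and $C_i$ keep the left sides of adjacent links far apart. For $\gamma=4$ the three links are already far apart, so these blocks are unnecessary. Removing them gives a lower bound for the linear program $\Pi_1$ with productions
$$T\to\#\,S\,\#,\qquad S\to0\,S\,\bar0\ \mid\ 1\,S\,\bar1\ \mid\ \#\#.$$

**Theorem 6.1.** *Let $\varepsilon>0$, let $m$ be sufficiently large, and let $1\le D\le m^{1/3}$. There is an acyclic input for $\Pi_1$ with at most $m$ facts, and a fact $T(s,t)$, with the following property. Over any idempotent or positive semiring, every circuit of depth at most $D$ for its provenance polynomial has size at least $m^{6-\varepsilon}/D^9$.*

*Proof.* Take $\gamma=4$ and $L=4D(6D+4)$. Build $G$ as in Section 5.3, with $m$ in place of $n$ and with the shape $A_0\cdots A_L\,\bar A_L\cdots\bar A_0$.

Label the neutral edges $\#$. Replace every other edge by a path that spells the code of its label, as in Lemma 5.2. The resulting input has at most $m$ facts. An $s$–$t$ path in it spells a word of $\Pi_1$ exactly when the corresponding path of $G$ is balanced. For each edge $e$ of $G$, give one of its facts the value $x_e$ and set the others to true. This yields $f_G$.

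Lemmas 5.3–5.6 do not use the blocks $B_i$ and $C_i$, and hold unchanged. Junction $i$ now has the two corners $A_{i-1}A_i$ and $\bar A_i\bar A_{i-1}$. The left side of link $i$ becomes $A_{i-1}A_iA_{i+1}$, and its right side is as before.

If membership in $Z_g$ is constant on a corner, then $Z_g$ contains at least $4Q-\rho$ or at most $\rho$ of the $4Q$ edges of the junction. So that corner again decides ownership, and the proofs of Lemmas 5.7 and 5.8 apply as written.

In the count of Section 5.6, the indices $a,p,b$ differ by at least $4$. Their three left sides, like their three right sides, are therefore separated by whole blocks. A left vertex is now interior to at most three left sides. Thus, for a typical path, a gate cuts at most $3k$ links. Also, a candidate tuple allows at most $9Q$ offsets.

Hence (7) holds with $j=6$, weakened by a factor of $9$. The theorem follows from (5). ∎

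An input with $m$ facts has at most $2m$ vertices. Over absorptive semirings, the construction of [10, Theorem 6.2 and Corollary 6.3] therefore gives circuits for $\Pi_1$ of depth $O(\log^2 m)$ and size $O(m^6\log m)$. By Theorem 6.1 this size is optimal up to a factor $m^{o(1)}$, even if depth $m^{o(1)}$ is allowed.

## 7 Related Work

***Provenance Circuits.*** Semiring provenance was introduced by Green, Karvounarakis and Tannen [15], and circuits for Datalog provenance by Deutch, Milo, Roy and Tannen [8]. The depth lower bounds of Fan, Koutris and Roy [10] rest on the theorem of Karchmer and Wigderson [18]. Our results concern the size needed at a given depth.

***Parallel Parsing.*** Ruzzo [22] placed context-free recognition in $\mathrm{NC}^2$. The $n^6$ constructions are due to Brent and Goldschlager [6] and Rytter [23]. They are closely related to depth reduction for arithmetic circuits [26] and to the algorithm of Ullman and Van Gelder [24]. Section 4 builds on the work of Galil and Park [11].

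***Lower Bounds for Parsing.*** Abboud, Backurs and Vassilevska Williams [1] gave conditional lower bounds for sequential parsing with a fixed grammar, by a reduction from clique detection. In view of their reduction, the term $n^3$ in Theorem 5.1 is expected. The main content of the theorem lies in the two terms that depend on $D$.

***Monotone Circuit Lower Bounds.*** Bounding the fraction of monomials that one gate can serve is the classical method for tropical and counting circuits [17]. Lemma 5.6 makes a similar count available over the Boolean semiring.

Its ingredients have well-known sources. Sunflower approximation comes from [2, 21]. Negative inputs built from unsatisfiable constraints come from Raz and McKenzie [20], and (3) is a system of Tseitin-type parity constraints as used by Göös and Pitassi [14]. Passing from a small circuit to a narrow refutation is the theme of the lifting theorems in [12, 19]. Our setting has an additional difficulty: a sparse graph with a random offset must reuse letters along the path. Lemma 5.4 and the linear algebra in Lemma 5.6 handle this.

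***Size–Depth Trade-offs.*** The closest work in technique is that of de Rezende, Fleming, Janett, Nordström and Pang [7]. They combine a cop–robber game on Tseitin formulas with tight lifting, and obtain supercritical trade-offs for specially constructed monotone functions. Lemma 5.8 can also be read as a robber strategy. Its three cuts mirror the threefold growth of bags in tree decompositions of logarithmic depth [5].

Related trade-offs are known for monotone arithmetic circuits computing homomorphism polynomials [4], and for monotone circuits applying a fixed reachability matrix [3].

## 8 Conclusion

For semiring parsing over nontrivial idempotent or positive semirings, we determined the worst-case size exponent at polylogarithmic depth and at every depth from $n^{1/3}$ upwards. The classical $n^6$ construction is essentially optimal, and cubic size is possible down to depth $n^{2/3\pm o(1)}$ and no further.

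Three questions remain open. The first is the exact trade-off at polynomial depths below $n^{1/3}$, where our bounds differ. The second is to classify individual grammars: at polylogarithmic depth over absorptive semirings, regular languages need at most $\tilde O(n^3)$ gates on any input [10], while $\Pi_0$ and $\Pi_1$ attain the exponent $6$. The third is whether the analogous exponent $3k$ is necessary for programs with the polynomial fringe property whose derived predicates have arity $k\ge3$.
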